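\documentclass[a4paper,12pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\mX}{\mathcal{X}}
\newcommand{\mY}{\mathcal{Y}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mQ}{\mathcal{Q}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ax}{\alpha_{\mX}}
\newcommand{\ay}{\alpha_{\mY}}
\newcommand{\oraclex}{\mathcal{O}_{\mX}}
\newcommand{\oracley}{\mathcal{O}_{\mY}}
\newcommand{\oracleh}{\mathcal{O}_{H}}

\begin{document}
\title{A Short Proof of Blackwell's Approachability\\ with Approximation Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Blackwell's approachability problem when the action set of the player, of the adversary, or of both, is available only through an approximation algorithm, with ratios $\ax\geq 1$ and $\ay\in(0,1]$. Garber and Massalha proved that if $S$ is approachable, then the downward closure of $\ax\ay^{-1}S$ can be approached efficiently at rate $O(1/\sqrt{T})$. We give a short, self-contained proof that covers all three cases with one algorithm. Its only tool is the regret bound of online gradient descent. The proof also lowers the number of oracle calls in the two-oracle case from $O(T^3)$ to $O(T^2)$.
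\end{abstract}

\section{Introduction}
In 1956 Blackwell \cite{blackwell} asked what becomes of the minimax theorem when losses are vectors. In his model a player and an adversary repeatedly choose points $x_t\in\mX$ and $y_t\in\mY$ from convex compact sets, and the player suffers a bi-linear loss $\ell(x_t,y_t)\in\reals^d$. A closed convex set $S$ is \textit{approachable} if the player can drive the average loss towards $S$ against every adversary. Blackwell characterized these sets and showed how to approach them. See \cite{cesa} for an account of the theory.

Blackwell's strategy solves a zero-sum game over $\mX\times\mY$ in every round. This is out of reach when linear optimization over these sets is NP-hard, as it is for the convex hull of the vertex covers of a graph, or of its cuts. With such examples in mind, Garber and Massalha \cite{gm} gave the player only an $\ax$-approximate minimization oracle for $\mX$ and an $\ay$-approximate maximization oracle for $\mY$. They proved that, for non-negative games with an approachable set $S$, polynomially many oracle calls bring the average loss within $O(1/\sqrt{T})$ of the downward closure of $\ax\ay^{-1}S$.

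Their proof, the only one we know of, meets linear objectives of arbitrary sign, while the oracles accept only non-negative ones. It therefore uses extended oracles with infeasible outputs, together with a second sequence of feasible points that dominate these outputs. Each of the three scenarios (an oracle for $\mX$, for $\mY$, or for both) has its own saddle-point algorithm and its own modified game, which must be shown to be approachable. The two-oracle scenario further needs an online algorithm with infeasible projections, each computed by a Frank-Wolfe loop.

We prove the same theorem without any of these constructions, using two observations. First, a downward closed target can be approached using non-negative directions only. In these directions the zero-sum game has a non-negative matrix $A$, so the oracles apply as they are. Second, to solve that game with two oracles, there is no need for an online algorithm over $\mX$ or $\mY$. We run gradient descent on the oracle \textit{queries} $p$ and $q$, which range over non-negative parts of Euclidean balls, with the payoff
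\begin{equation}\label{eq:master}
x^{\top}Aq+p^{\top}Ay-p^{\top}Aq ,
\end{equation}
where $x$ and $y$ are the oracles' answers. The resulting algorithm has two nested loops instead of three, and this saves a factor of $T$ in oracle calls. The analysis needs neither Blackwell's theorem nor the minimax theorem.

Both loops rest on earlier ideas. The outer one is the reduction of approachability to online convex optimization (OCO) of Abernethy, Bartlett and Hazan \cite{abh}, in the form given by Shimkin \cite{shimkin} and used in \cite{gm}. Restricting it to non-negative directions is familiar from approaching the negative orthant \cite{cesa}. The payoff \eqref{eq:master}, and the method of updating the queries while averaging the answers, are due to Cox, Juditsky and Nemirovski \cite[Section 2.5]{cjn}, following \cite{jn}, who developed them for exact linear optimization oracles. Our contribution is to notice that the method tolerates multiplicative errors on both sides: one keeps the queries non-negative and measures regret against \textit{scaled} actions. We analyze it by adding two regret bounds, in the style of Freund and Schapire \cite{fs}.

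Approximation oracles have also been studied for scalar losses. Hellerstein, Lidbetter and Pirutinsky \cite{hlp} solve zero-sum games in which one side has such an oracle and the other has an explicit list of strategies. Online linear optimization with an approximation oracle is treated in \cite{kkl,garber,hhll}. That line of work is the origin of the extended oracles and infeasible projections in \cite{gm}, and we do not rely on it.

\section{Preliminaries}
\subsection{Notation}
Vector norms are Euclidean, matrix norms are spectral, and inequalities between vectors hold coordinate-wise. We write $v^+$ for the coordinate-wise positive part of $v$. For a non-empty closed convex set $\mK$, we write $\Pi_{\mK}$ for the Euclidean projection onto it, $d(v,\mK)$ for the distance from $v$ to it, and
\[
h_{\mK}(w):=\sup_{z\in\mK}\langle w,z\rangle,\qquad
(\mK)_{\downarrow}:=\{v ~|~ v\leq z \text{ for some } z\in\mK\}
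\]
for its support function and its downward closure. For bounded $\mK$, the positive numbers $R_{\mK}$ and $D_{\mK}$ are known upper bounds on the norms of its points and on its diameter.

Let $\mB_+(R):=\{v\geq 0 ~|~ \|v\|\leq R\}$ and $\mB_+:=\mB_+(1)$. To project $v$ onto $\mB_+(R)$, take $v^+$ and shrink it to length $R$ if it is longer. Since non-negative vectors have a non-negative inner product, we take $D_{\mB_+(R)}=\sqrt{2}R$.

\subsection{Blackwell's Approachability}
\begin{definition}[Blackwell instance, approachable set]
A Blackwell instance $(\mX,\mY,\ell,S)$ consists of non-empty convex compact sets $\mX\subset\reals^n$ and $\mY\subset\reals^m$, a bi-linear map $\ell:\reals^n\times\reals^m\to\reals^d$, and a closed convex set $S\subset\reals^d$. We call $S$ approachable if the player has a rule for choosing $x_t\in\mX$ from $y_1,\dots,y_{t-1}$ under which, for every sequence $(y_t)_{t\geq1}$ in $\mY$, the average loss
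\[
\bar{\ell}_T:=\frac{1}{T}\sum_{t=1}^T\ell(x_t,y_t)
\]
satisfies $d(\bar{\ell}_T,S)\to0$ as $T\to\infty$.
\end{definition}

We set $\|\ell\|:=\max\{\|\ell(x,y)\| : \|x\|,\|y\|\leq1\}$ and exclude the trivial case $\ell=0$. Approachability of $S$ will be used only through the easy half of Blackwell's characterization.

\begin{lemma}\label{lem:response}
If $S$ is approachable, then for every $y\in\mY$ there is $x\in\mX$ with $\ell(x,y)\in S$.
\end{lemma}
\begin{proof}
If the adversary plays $y$ forever, then every $\bar{\ell}_T$ lies in the convex compact set $\ell(\mX,y)$. This set is thus at distance zero from the closed set $S$, so the two intersect.
\end{proof}

\section{Setup and Main Result}
We work in the model of \cite{gm}.

\begin{definition}[approximation oracles]\label{def:oracles}
Maps $\oraclex:\reals^n_+\to\mX$ and $\oracley:\reals^m_+\to\mY$ are approximation oracles with ratios $\ax\geq1$ and $\ay\in(0,1]$ if, for all non-negative $c$,
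\[
\langle\oraclex(c),c\rangle\leq\ax\min_{x\in\mX}\langle x,c\rangle,
\qquad
\langle\oracley(c),c\rangle\geq\ay\max_{y\in\mY}\langle y,c\rangle .
\]
\end{definition}

At least one of $\mX,\mY$ is given by an approximation oracle. If only one is, then, as in \cite{gm}, the player can compute Euclidean projections onto the other set, and we define the ratio of that set to be $1$. In all three scenarios the player knows $\ell$ and can maximize linear functions over $S$. We write
\[
\gamma:=\ax\ay^{-1}.
\]

\begin{assumption}\label{ass}
The sets $\mX$ and $\mY$ lie in the non-negative orthants, $\ell(x,y)\geq0$ whenever $x\geq0$ and $y\geq0$, and $S$ is compact and approachable.
\end{assumption}

\begin{theorem}[main result]\label{thm:main}
Under Assumption \ref{ass}, in each of the three scenarios, the set $(\gamma S)_{\downarrow}$ is approachable. There is an algorithm that guarantees
\[
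d\left(\bar{\ell}_T,(\gamma S)_{\downarrow}\right)=O(1/\sqrt{T})
\]
for all $T$, and calls each available approximation oracle $O(T^2)$ times during the first $T$ rounds.
\end{theorem}

This contains both parts of \cite[Theorem 2]{gm}, where the two-oracle scenario takes $O(T^3)$ calls to $\oraclex$. Theorem \ref{thm:detailed} below gives the constants.

\section{OCO-based Approachability with Non-negative Directions}
This section reduces Theorem \ref{thm:main} to a one-round problem, which we solve in Section~\ref{sec:inner}. Both steps use the following standard algorithm.

\subsection{Online Convex Optimization}
\begin{definition}[online gradient descent]
Let $\mK$ be convex and compact and let $G>0$. The algorithm $\mathrm{OGD}(\mK,G)$ starts at $z_1:=\Pi_{\mK}(0)$. On receiving its $t$-th cost vector $c_t$, it moves to
\[
z_{t+1}:=\Pi_{\mK}(z_t-\eta_tc_t),\qquad \eta_t:=\frac{D_{\mK}}{G\sqrt{t}} .
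\]
\end{definition}

\begin{lemma}[regret of OGD \cite{zinkevich,hazan}]\label{lem:ogd}
If $\|c_t\|\leq G$ for all $t$, then for every $N\geq1$ and every $z\in\mK$,
\[
\frac{1}{N}\sum_{t=1}^N\langle c_t,z_t-z\rangle\leq\frac{3GD_{\mK}}{2\sqrt{N}} .
\]
\end{lemma}

The textbook proof is recalled in the appendix. The bound holds for every sequence, so $c_t$ may depend on $z_t$, and $z$ may be chosen after the run.

\subsection{Approachability with a scaled halfspace oracle}
\begin{definition}[scaled halfspace oracle]\label{def:half}
A scaled halfspace oracle $\oracleh$ receives a direction $w\in\mB_+\subset\reals^d$ and an accuracy $\epsilon>0$, and returns $x\in\mX$ such that
\[
\langle w,\ell(x,y)\rangle\leq\gamma h_S(w)+\epsilon\qquad\text{for all }y\in\mY .
\]
\end{definition}

From now on, $G>0$ is an upper bound on $\|\ell(x,y)-\gamma s\|$ over $x\in\mX$, $y\in\mY$ and $s\in S$. For example, $G=\|\ell\|R_{\mX}R_{\mY}+\gamma R_S$ will do.

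\begin{algorithm}[H]
\caption{Approachability with non-negative directions}\label{alg:outer}
\begin{algorithmic}[1]
\FOR{$t=1,2,\dots$}
\STATE let $w_t$ be the current point of $\mathrm{OGD}(\mB_+,G)$
\STATE play $x_t:=\oracleh\big(w_t,\frac{1}{2\sqrt{t}}\big)$ and observe $y_t$
\STATE find $s_t\in S$ with $\langle w_t,s_t\rangle=h_S(w_t)$, and set $r_t:=\ell(x_t,y_t)-\gamma s_t$
\STATE send the cost vector $-r_t$ to OGD
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:outer}
For every $T\geq1$, Algorithm \ref{alg:outer} guarantees $d\left(\bar{\ell}_T,(\gamma S)_{\downarrow}\right)\leq(3G+1)/\sqrt{T}$.
\end{lemma}
\begin{proof}
Let $\bar{r}$ and $\bar{s}\in S$ be the averages of $r_t$ and $s_t$ over $t\leq T$. Definition \ref{def:half} gives $\langle w_t,r_t\rangle\leq\frac{1}{2\sqrt{t}}$, and these bounds sum to at most $\sqrt{T}$. By Lemma \ref{lem:ogd},
\[
\|\bar{r}^+\|=\max_{w\in\mB_+}\langle w,\bar{r}\rangle
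\leq\frac{1}{T}\sum_{t=1}^T\langle w_t,r_t\rangle+\frac{3\sqrt{2}\,G}{2\sqrt{T}}
\leq\frac{1+3G}{\sqrt{T}} .
\]
Since $\bar{\ell}_T-\bar{r}^+\leq\bar{\ell}_T-\bar{r}=\gamma\bar{s}$, the point $\bar{\ell}_T-\bar{r}^+$ lies in $(\gamma S)_{\downarrow}$. Its distance from $\bar{\ell}_T$ is $\|\bar{r}^+\|$.
\end{proof}

\section{Approximation Oracles for $\mX$, for $\mY$, or for both}\label{sec:inner}
It remains to build $\oracleh$. Fix $w\in\mB_+$, and let $A\in\reals^{n\times m}$ have entries $A_{jk}:=\langle w,\ell(e_j,e_k)\rangle$, where $e_j,e_k$ are standard basis vectors. Then
\[
x^{\top}Ay=\langle w,\ell(x,y)\rangle\quad\text{for all }x,y,
\]
and hence $\|A\|\leq\|\ell\|$. By Assumption \ref{ass} and $w\geq0$, the entries of $A$ are non-negative.

\subsection{Implementing the halfspace oracle}
We run two copies of OGD, producing points $p_i\in\mP$ and $q_i\in\mQ$, and derive from them points $x_i\in\mX$ and $y_i\in\mY$. (These are internal to the computation and are not moves in the repeated game.) The definitions depend on how each set is given:
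\begin{equation}\label{eq:table}
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|ll|ll}
 & \multicolumn{2}{c|}{\text{by an approximation oracle}} & \multicolumn{2}{c}{\text{by projections}}\\ \hline
\mX & \mP:=\mB_+(\ax R_{\mX}), & x_i:=\oraclex(Aq_i) & \mP:=\mX, & x_i:=p_i\\
\mY & \mQ:=\mB_+(R_{\mY}), & y_i:=\oracley(A^{\top}p_i) & \mQ:=\mY, & y_i:=q_i
\end{array}
\end{equation}
In every scenario the player can project onto $\mP$ and $\mQ$, and
\begin{equation}\label{eq:incl}
\mX\cup\ax\mX\subseteq\mP\subset\reals^n_+,\qquad \mY\cup\ay\mY\subseteq\mQ\subset\reals^m_+ .
\end{equation}
In particular $Aq_i$ and $A^{\top}p_i$ are non-negative, so they are valid oracle inputs.

\begin{algorithm}[H]
\caption{Scaled halfspace oracle}\label{alg:inner}
\begin{algorithmic}[1]
\STATE \textbf{input:} the matrix $A$ and a number of iterations $N$
\FOR{$i=1,\dots,N$}
\STATE let $p_i$ be the current point of $\mathrm{OGD}(\mP,\|\ell\|D_{\mQ})$
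\STATE let $q_i$ be the current point of $\mathrm{OGD}(\mQ,\|\ell\|D_{\mP})$
\STATE compute $x_i$ and $y_i$ as in \eqref{eq:table}
\STATE send the cost vector $A(y_i-q_i)$ to the first copy and $A^{\top}(p_i-x_i)$ to the second
\ENDFOR
\RETURN $\bar{x}:=\frac{1}{N}\sum_{i=1}^Nx_i\in\mX$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:inner}
Let $\bar{y}:=\frac{1}{N}\sum_{i=1}^Ny_i\in\mY$. For all $x\in\mX$ and $y\in\mY$,
\[
\ay\,\bar{x}^{\top}Ay-\ax\,x^{\top}A\bar{y}\leq\frac{3\|\ell\|D_{\mP}D_{\mQ}}{\sqrt{N}} .
\]
\end{lemma}
\begin{proof}
For every $i$ we have
\begin{equation}\label{eq:br}
x_i^{\top}Aq_i\leq\ax\,x^{\top}Aq_i
\qquad\text{and}\qquad
p_i^{\top}Ay_i\geq\ay\,p_i^{\top}Ay .
\end{equation}
For a set given by an oracle, the corresponding inequality is Definition \ref{def:oracles}. If $\mX$ is given by projections, then $x_i=p_i$, so the second copy of OGD receives only zero costs. It stays at its starting point $0\in\mQ=\mB_+(R_{\mY})$, and the first inequality reads $0\leq0$. Likewise, if $\mY$ is given by projections, then $p_i=0$ and the second inequality reads $0\geq0$.

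Now let
\[
\Phi_i(p,q):=x_i^{\top}Aq+p^{\top}Ay_i-p^{\top}Aq .
\]
The two cost vectors of iteration $i$ are the gradients of the affine functions $\Phi_i(\cdot,q_i)$ and $-\Phi_i(p_i,\cdot)$. By \eqref{eq:incl}, their norms are at most $\|\ell\|D_{\mQ}$ and $\|\ell\|D_{\mP}$. Apply Lemma \ref{lem:ogd} to both copies and add the two bounds. The terms $\Phi_i(p_i,q_i)$ cancel, leaving
\begin{equation}\label{eq:sum}
\frac{1}{N}\sum_{i=1}^N\big(\Phi_i(p_i,q)-\Phi_i(p,q_i)\big)\leq\frac{3\|\ell\|D_{\mP}D_{\mQ}}{\sqrt{N}}
\qquad\text{for all }p\in\mP,\ q\in\mQ .
\end{equation}
By \eqref{eq:incl} we may take $p=\ax x$ and $q=\ay y$. For these points, \eqref{eq:br} gives
\begin{align*}
\Phi_i(p_i,\ay y)&=\ay\,x_i^{\top}Ay+\big(p_i^{\top}Ay_i-\ay\,p_i^{\top}Ay\big)\ \geq\ \ay\,x_i^{\top}Ay,\\
\Phi_i(\ax x,q_i)&=\ax\,x^{\top}Ay_i+\big(x_i^{\top}Aq_i-\ax\,x^{\top}Aq_i\big)\ \leq\ \ax\,x^{\top}Ay_i .
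\end{align*}
Substituting into \eqref{eq:sum} proves the lemma.
\end{proof}

\subsection{Putting everything together}
The following is Theorem \ref{thm:main} with explicit constants.

\begin{theorem}\label{thm:detailed}
Suppose Assumption \ref{ass} holds, and let $C:=3\|\ell\|D_{\mP}D_{\mQ}/\ay$. Run Algorithm \ref{alg:outer}, answering each call $\oracleh(w,\epsilon)$ by Algorithm \ref{alg:inner} with $N=\lceil C^2/\epsilon^2\rceil$. Then, in each of the three scenarios and for every $T\geq1$,
\[
d\left(\bar{\ell}_T,(\ax\ay^{-1}S)_{\downarrow}\right)\leq\frac{3G+1}{\sqrt{T}},
\]
and the first $T$ rounds make at most $2C^2T(T+1)+T$ calls to each approximation oracle.
\end{theorem}
\begin{proof}
Consider one call $\oracleh(w,\epsilon)$. By Lemma \ref{lem:response} there is $x\in\mX$ with $\ell(x,\bar{y})\in S$, and hence $x^{\top}A\bar{y}\leq h_S(w)$. Apply Lemma \ref{lem:inner} with this $x$ and divide by $\ay$. For every $y\in\mY$ we get
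\[
\langle w,\ell(\bar{x},y)\rangle=\bar{x}^{\top}Ay\leq\gamma\,x^{\top}A\bar{y}+\frac{C}{\sqrt{N}}\leq\gamma h_S(w)+\epsilon .
\]
So Algorithm \ref{alg:inner} is a scaled halfspace oracle, and Lemma \ref{lem:outer} gives the rate. Round $t$ calls each approximation oracle $\lceil4C^2t\rceil$ times, and summing over $t\leq T$ gives the count.
\end{proof}

The remaining work is also efficient. Each round forms $A$, maximizes one linear function over $S$ and projects onto $\mB_+$. Each inner iteration takes two projections and at most four matrix-vector products.

The dependence on the other parameters is no worse than in \cite[Theorems 5--7]{gm}, up to absolute constants. The constants in the rates there are maxima of the expression that defines $G$, taken over larger sets. For an oracle for $\mX$ only, for $\mY$ only, and for both, our $C^2$ equals
\[
18\,\ax^2\|\ell\|^2R_{\mX}^2D_{\mY}^2,\qquad
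18\,\ay^{-2}\|\ell\|^2D_{\mX}^2R_{\mY}^2,\qquad
36\,\gamma^2\|\ell\|^2R_{\mX}^2R_{\mY}^2,
\]
respectively. These match the coefficients of $T^2$ in the three theorems. In the last scenario the $T^2$ bound now holds for both oracles.

\appendix
\section{Proof of Lemma \ref{lem:ogd}}
\begin{proof}
Projecting onto $\mK$ does not increase the distance to $z\in\mK$, so
\[
\|z_{t+1}-z\|^2\leq\|z_t-z\|^2-2\eta_t\langle c_t,z_t-z\rangle+\eta_t^2G^2 .
\]
Divide by $2\eta_t$ and sum over $t\leq N$, with the convention $1/\eta_0=0$. Since $1/\eta_t$ is increasing and $\sum_{t\leq N}t^{-1/2}\leq2\sqrt{N}$,
\begin{align*}
\sum_{t=1}^N\langle c_t,z_t-z\rangle
&\leq\frac{1}{2}\sum_{t=1}^N\left(\frac{1}{\eta_t}-\frac{1}{\eta_{t-1}}\right)\|z_t-z\|^2+\frac{G^2}{2}\sum_{t=1}^N\eta_t\\
&\leq\frac{D_{\mK}^2}{2\eta_N}+GD_{\mK}\sqrt{N}=\frac{3}{2}GD_{\mK}\sqrt{N}. \qedhere
\end{align*}
\end{proof}

\end{document}
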